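\documentclass[10pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\ZO}{\left]0,1\right[}
\newcommand{\GF}{\Gamma_0(\RR^n)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\prox}{prox}
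\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\lenv}[1]{\overleftarrow{\env}^{\phi}_{#1}}
\newcommand{\lprox}{\overleftarrow{\prox}^{\phi}_{\lambda}}
\newcommand{\renv}[1]{\overrightarrow{\env}^{\phi}_{#1}}
\newcommand{\rprox}{\overrightarrow{\prox}^{\phi}_{\lambda}}

\begin{document}

\title{\sffamily The distances that admit a proximal average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Wang and Bauschke constructed a proximal average for the Bregman distances
of a class of $1$-coercive, twice differentiable Legendre functions.
We find all continuous distances, in dimension at least two, whose proximal
mappings can be averaged by a continuous mean. They are the Bregman
distances of differentiable strictly convex functions, up to a change of
coordinates, and the mean is a weighted arithmetic mean in those
coordinates. For all these kernels we construct the proximal average of a
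measurable family of nonconvex functions. We also show that the average of
two convex functions is always convex if and only if the Bregman distance
is jointly convex, and we find the sharp loss of convexity otherwise.
\end{abstract}

\section{Introduction}

Moreau \cite{moreau} proved that the proximal mappings of convex functions
form a convex set. A given convex combination is realized by the proximal
average \cite{bmr,bglw}, which has been extended to prox-bounded functions
\cite{cwp} and to measurable families of convex functions \cite{bui}.
These works concern the squared norm. Wang and Bauschke
\cite[Theorem~3.3]{wb} replaced it by a Bregman distance $D_\phi$, and
built from $f_1$, $f_2$ and a weight $\alpha$ a function $\PP$ such that
\begin{equation}\label{e:wb}
\begin{aligned}
\lenv{\lambda}\PP&=\alpha\,\lenv{\lambda}f_1+(1-\alpha)\,\lenv{\lambda}f_2,\\
\lprox\PP&=\alpha\conv\lprox f_1+(1-\alpha)\conv\lprox f_2 .
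\end{aligned}
\end{equation}
Their kernel $\phi$ is Legendre, $1$-coercive, continuous on a closed
domain, and $C^2$ with positive definite Hessian in the interior. This
leaves out the Burg entropy and the exponential. It also leaves open whether
the Bregman structure is needed at all.

We turn their theorem into a characterization. In one direction,
Theorem~\ref{t:average} establishes \eqref{e:wb} for every differentiable
strictly convex kernel, with a probability measure in place of two weights.
The first identity holds everywhere, and the second holds on the interior of
the set where the averaged envelope is finite. Our main result,
Theorem~\ref{t:char}, is the converse. Let $D$ be a continuous nonnegative
function of two points of a domain in $\RR^n$, $n\geq2$, that vanishes exactly
on the diagonal, and let $M$ be any continuous mean. If the $M$-mean of two
$D$-proximal mappings is always contained in a $D$-proximal mapping, then in
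suitable coordinates $D$ is a Bregman distance and $M$ is a weighted
arithmetic mean. No convexity or differentiability is assumed, and nothing is
assumed about envelopes. The converse is false for $n=1$.

Wang and Bauschke also asked which kernels make $\PP$ convex whenever
$f_1,f_2$ are convex. They gave a sufficient condition
\cite[Theorem~4.5]{wb} and, on the real line, a different necessary condition
\cite[Proposition~4.9]{wb}. Theorem~\ref{t:convex} answers the question in
every dimension and in quantitative form.

Several earlier works are close to ours. Themelis and Wang \cite{tw} study
Bregman operators for functions defined only on $\dom\phi$, and
\cite[Lemma~2.17]{wt} differentiates the envelope without second-order
assumptions when $\phi$ is Legendre and $1$-coercive. Our
Theorem~\ref{t:average} follows the construction of \cite{wb} and uses
standard convex analysis; the new arguments are in the later sections.
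Bregman distances have been characterized by the optimality of expectations
\cite{bgw}, by an identity for Jensen gaps \cite{chodrow} and, up to
coordinates, by bias--variance decompositions \cite{heskes}. Those hypotheses
concern averages of values of $D$. From ours we use only that certain
inequalities are preserved, and the main work is to recover a linear structure
from this. Pexider's equation \cite{aczel} is a familiar tool for such a
purpose; to apply it to a merely continuous $D$ we combine it with a theorem
of Sierpi\'nski. For smooth nondegenerate costs, convexity of the set of
envelopes is governed by cross-curvature, as shown by Figalli, Kim and McCann
\cite{fkm}. There the minimizers are interpolated along curves that depend on
the base point, whereas our mean does not depend on it.

\textbf{Outline of the paper.} Section~\ref{s:aux} gathers the tools.
Section~\ref{s:average} constructs the average, Section~\ref{s:char} proves the
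characterization, and Section~\ref{s:convex} treats convexity.
Section~\ref{s:other} applies the results to right Bregman proximal mappings
and lists the anisotropic kernels that admit an average.

\textbf{Notation and standing assumptions.} We follow \cite{rock,rw}. Thus
$\GF$ consists of the proper, lower semicontinuous (lsc), convex functions on
$\RR^n$, $f^*$ is the Fenchel conjugate of $f$, and $\iota_C$ is the indicator
function of $C$. A function $f$ is $1$-coercive if $f(x)/\|x\|\to+\infty$ as
$\|x\|\to+\infty$. Our only standing requirement on a kernel is:
\begin{itemize}
\item[\bfseries B1] $\phi\in\GF$ is differentiable and strictly convex on
$U:=\inte\dom\phi\neq\varnothing$.
\end{itemize}
Then $\nabla\phi$ is continuous and injective on $U$. By invariance of domain,
it is a homeomorphism onto an open set $U^*\subseteq\dom\phi^*$.

\begin{definition}
For $x\in\RR^n$ and $y\in U$ let
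$D_\phi(x,y):=\phi(x)-\phi(y)-\scal{\nabla\phi(y)}{x-y}$. For $\lambda>0$ and
$f\colon\RR^n\to\RX$ with $\dom f\cap\dom\phi\neq\varnothing$, the
\emph{left envelope} and the \emph{left proximal mapping} are given on $U$ by
\[
\lenv{\lambda}f(y):=\inf\big(f+\tfrac1\lambda D_\phi(\cdot,y)\big),\qquad
\lprox f(y):=\argmin\big(f+\tfrac1\lambda D_\phi(\cdot,y)\big).
\]
The \emph{right} versions $\renv{\lambda}f$ and $\rprox f$ are obtained by
minimizing $f+\frac1\lambda D_\phi(y,\cdot)$ over $U$.
\end{definition}

\section{Auxiliary results on conjugates, integrals and continua}\label{s:aux}

\subsection{Envelopes and conjugates}
Put $g=\lambda f+\phi$ and $p=\nabla\phi(y)$. Since
$D_\phi(\cdot,y)=\phi-\scal{p}{\cdot}+\phi^*(p)$, we have
\begin{equation}\label{e:conj}
\lambda\,\lenv{\lambda}f(y)=\phi^*(p)-g^*(p),\qquad
\lprox f(y)=\argmin(g-\scal{p}{\cdot}).
\end{equation}
The next lemma is known (compare \cite{bhu}); we include a short proof.

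\begin{lemma}\label{l:conv}
Let $g\colon\RR^n\to\RX$ be proper and lsc, and let $p\in\inte\dom g^*$. Then
$\partial g^*(p)=\conv\argmin(g-\scal{p}{\cdot})$.
\end{lemma}
\begin{proof}
As $g^*$ is bounded near $p$, there are $r>0$ and $b\in\RR$ with
$g-\scal{p}{\cdot}\geq2r\|\cdot\|-b$. So for $\|q-p\|\leq r$ the sets
$A(q):=\argmin(g-\scal{q}{\cdot})$ are nonempty, compact and uniformly bounded.
Clearly $\conv A(q)\subseteq\partial g^*(q)$. Let $z\in\partial g^*(p)$ and
$d\in\RR^n$, and pick $x_k\in A(p+d/k)$ for large $k$. Monotonicity of
$\partial g^*$ gives $\scal{z}{d}\leq\scal{x_k}{d}$, and every cluster point of
$(x_k)$ lies in $A(p)$ because $g$ is lsc. Thus
$\scal{z}{d}\leq\max_{x\in A(p)}\scal{x}{d}$ for all $d$, that is,
$z\in\conv A(p)$.
\end{proof}

\subsection{Normal integrands}
Let $(\Omega,\mathcal A,\mu)$ be a complete probability space and
$L^1:=L^1(\mu;\RR^n)$. A \emph{normal integrand} is a jointly measurable
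function $(\omega,x)\mapsto k_\omega(x)$ that is lsc in $x$. The integral of a
set-valued mapping is the set of integrals of its integrable selections.

\begin{fact}\label{f:int}
Let $(k_\omega)$ be a normal integrand. Then the following hold:
\begin{enumerate}
\item\label{i:normal} \textup{\cite[Theorem~14.50]{rw}}
$(k_\omega^*)$ and $(k_\omega^{**})$ are normal integrands.
\item\label{i:inter} \textup{\cite[Theorem~14.60]{rw}}
$\inf_{\xi\in L^1}\int k_\omega(\xi(\omega))\,d\mu=\int\inf k_\omega\,d\mu$,
provided that the left side is not $+\infty$.
\item\label{i:subd} \textup{\cite[Theorem~7.47]{sdr}}
If each $k_\omega$ is convex, $K:=\int k_\omega\,d\mu$ is proper and
$p\in\inte\dom K$, then $\partial K(p)=\int\partial k_\omega(p)\,d\mu$.
\end{enumerate}
\end{fact}

\subsection{Continua}
A \emph{continuum} is a nonempty compact connected subset of a Euclidean space.

\begin{fact}\label{f:top}
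Let $R$ be a closed rectangle. Then the following hold:
\begin{enumerate}
\item\label{i:level} If $\rho\colon R\to\RR$ is continuous, $\rho<r$ on one
side and $\rho>r$ on the opposite side, then $\rho^{-1}(r)$ contains a
continuum that meets both remaining sides.
\item\label{i:cross} A continuum in $R$ that meets the left and right sides
intersects every continuum in $R$ that meets the top and bottom.
\item\label{i:sier} \textup{(Sierpi\'nski)} If a continuum is the union of
countably many pairwise disjoint closed sets, then only one of them is nonempty.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{i:level}: For $R=[0,1]^2$ and $\rho(0,\cdot)<r<\rho(1,\cdot)$, this is
Browder's theorem on continua of fixed points \cite{browder}, applied to the
maps sending $s$ to the projection of $s+r-\rho(s,t)$ onto $[0,1]$.
\ref{i:cross}: Two disjoint continua could be replaced by nearby disjoint
paths, for which see \cite[Lemma~2]{maehara}.
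\ref{i:sier}: See \cite[Theorem~6.1.27]{engelking}.
\end{proof}

\section{The Bregman proximal average for general kernels}\label{s:average}

Fix $\lambda>0$ and functions $f_\omega\colon\RR^n\to\RX$, $\omega\in\Omega$.
In this section we assume:
\begin{itemize}
\item[\bfseries B2] The functions $g_\omega:=\lambda f_\omega+\phi$ are proper
and form a normal integrand.
\item[\bfseries B3] For some $y_0\in U$ and some $\lambda'>\lambda$, both
$\lenv{\lambda}f_\omega(y_0)$ and $\lenv{\lambda'}f_\omega(y_0)$ are integrable
in $\omega$.
\end{itemize}
We set $G:=\int g_\omega^*\,d\mu$ and define the \emph{Bregman proximal average}
of the family by
\begin{equation}\label{e:def}
\PP:=\tfrac1\lambda(G^*-\phi)\ \text{ on }\dom\phi,\qquad
\PP:=+\infty\ \text{ elsewhere.}
\end{equation}
For two functions with weights $\alpha$ and $1-\alpha$ we write
$\PP_\lambda^\phi(f_1,f_2,\alpha)$. By \cite[Lemma~3.2]{wb}, this is the
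function of Wang and Bauschke.

\begin{lemma}\label{l:G}
The function $G$ is well defined and lies in $\GF$, and
$p_0:=\nabla\phi(y_0)\in\inte\dom G$. With $t:=\lambda/\lambda'$ and the
integrable function $c(\omega):=(\lambda'f_\omega+\phi)^*(p_0)$, one has
\begin{gather}
(\forall q\in\RR^n)\quad
g_\omega^*\big(tp_0+(1-t)q\big)\leq t\,c(\omega)+(1-t)\phi^*(q),\label{e:up}\\
G^*\geq t\Big(\scal{p_0}{\cdot}-\int c\,d\mu\Big)+(1-t)\phi.\label{e:low}
\end{gather}
\end{lemma}
\begin{proof}
By {\bfseries B3} and \eqref{e:conj}, $c(\omega)$ and $g_\omega^*(p_0)$ are
integrable; we discard the null set where they are infinite. Conjugating
\[
g_\omega=t(\lambda'f_\omega+\phi)+(1-t)\phi
\geq t(\scal{p_0}{\cdot}-c(\omega))+(1-t)\phi
\]
gives \eqref{e:up}. Since $\phi^*$ is bounded near $p_0$, there are $r>0$ and
an integrable $b$ with $g_\omega^*(p)\leq b(\omega)$ for $\|p-p_0\|\leq r$.
By convexity,
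\[
(\forall p\in\RR^n)\quad
g_\omega^*(p)\geq g_\omega^*(p_0)-r^{-1}\big(b(\omega)-g_\omega^*(p_0)\big)\|p-p_0\|.
\]
So $G$ is well defined, convex, never $-\infty$, finite near $p_0$, and lsc by
Fatou's lemma. Integrating \eqref{e:up} and conjugating gives \eqref{e:low}.
\end{proof}

\begin{theorem}[Bregman proximal average for general kernels]\label{t:average}
Assume {\bfseries B1--B3}, and let $W$ be the interior of
$\{y\in U\mid\int\lenv{\lambda}f_\omega(y)\,d\mu>-\infty\}$. Then the following hold:
\begin{enumerate}
\item\label{i:lsc} $\PP$ is proper and $\lambda\PP+\phi=G^*\in\GF$. The function
$\PP$ is lsc on $U$. It is lsc on $\RR^n$ if $\dom\phi$ is closed and $\phi$ is
continuous relative to it.
\item\label{i:pb} $\lenv{\lambda'}\PP(y_0)\geq
\int\lenv{\lambda'}f_\omega(y_0)\,d\mu>-\infty$.
\item\label{i:env} $(\forall y\in U)\
\lenv{\lambda}\PP(y)=\int\lenv{\lambda}f_\omega(y)\,d\mu$.
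\item\label{i:prox} $(\forall y\in W)\
\lprox\PP(y)=\int\conv\lprox f_\omega(y)\,d\mu$.
\item\label{i:W} $y_0\in W$. Moreover, $W=U$ if $\phi$ is $1$-coercive, or if
$\omega\mapsto\inf f_\omega$ has an integrable minorant.
\item\label{i:epi} $\lambda\PP+\phi$ is the lsc hull of
\[
I\colon x\mapsto\inf\Big\{\int g_\omega^{**}(\xi(\omega))\,d\mu\ \Big|\
\xi\in L^1,\ \int\xi\,d\mu=x\Big\}.
\]
If $\phi$ is $1$-coercive, then $\lambda\PP+\phi=I$, the infimum is attained,
and $g_\omega^{**}=\conv g_\omega$ for almost every $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{i:lsc}: By \eqref{e:low}, $\dom G^*\subseteq\dom\phi$, so
$\lambda\PP+\phi=G^*$. The other claims follow from \eqref{e:def}, because
$G^*$ is proper and lsc.

\ref{i:pb}: On $\dom\phi$, \eqref{e:low} gives
$\lambda'\PP+\phi=(G^*-(1-t)\phi)/t\geq\scal{p_0}{\cdot}-\int c\,d\mu$.
Now use \eqref{e:conj}.

\ref{i:env}: We have $(\lambda\PP+\phi)^*=G^{**}=G$. Use \eqref{e:conj} again.

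\ref{i:prox}: By \eqref{e:conj}, and since $\nabla\phi$ is a homeomorphism onto
an open set, $W=(\nabla\phi)^{-1}(\inte\dom G)$. Let $y\in W$. Then
$p=\nabla\phi(y)$ is interior to a simplex with vertices in $\dom G$. Almost
every $g_\omega^*$ is finite at these vertices, so that
$p\in\inte\dom g_\omega^*$. Fact~\ref{f:int}\ref{i:subd} and
Lemma~\ref{l:conv} give
\[
\lprox\PP(y)=\argmin(G^*-\scal{p}{\cdot})=\partial G(p)
=\int\partial g_\omega^*(p)\,d\mu=\int\conv\lprox f_\omega(y)\,d\mu .
\]

\ref{i:W}: Lemma~\ref{l:G} gives $y_0\in W$. If $\phi$ is $1$-coercive, then
$\phi^*$ is finite, and so is $G$ by \eqref{e:up}. The last case follows from
$\lenv{\lambda}f_\omega\geq\inf f_\omega$.

\ref{i:epi}: The functional $\Lambda(\xi):=\int g_\omega^{**}(\xi(\omega))\,d\mu$
is well defined and convex on $L^1$, because
$g_\omega^{**}\geq\scal{p_0}{\cdot}-g_\omega^*(p_0)$. It is finite at an
integrable selection of $\partial g_\omega^*(p_0)$, which exists by
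Fact~\ref{f:int}\ref{i:subd}. Hence $I$ is proper and convex, and
Fact~\ref{f:int}\ref{i:inter} gives $I^*=G$. So the lsc hull of $I$ is $G^*$.

Let $\phi$ be $1$-coercive. By \eqref{e:up}, for each $R\geq0$ there is a
real-valued integrable $b_R$ with
$g_\omega\geq g_\omega^{**}\geq R\|\cdot\|-b_R(\omega)$. Thus $g_\omega$ is
$1$-coercive, and $g_\omega^{**}=\conv g_\omega$ by \cite[Corollary~3.47]{rw}.
If $\Lambda(\xi)\leq\gamma$ and $A\in\mathcal A$, then
\[
R\int_A\|\xi\|\,d\mu\leq\gamma+\int_\Omega|b_0|\,d\mu+\int_A|b_R|\,d\mu .
\]
So the sublevel sets of $\Lambda$ are bounded and uniformly integrable. They are
convex, and closed by Fatou's lemma, hence weakly compact by the
Dunford--Pettis theorem. As $\xi\mapsto\int\xi\,d\mu$ is weakly continuous, the
infimum is attained and $I$ is lsc.
\end{proof}

\begin{remark}
This contains \cite[Theorem~3.3]{wb}. Under the assumptions made there,
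{\bfseries B3} holds for every $\lambda'>\lambda$ below both prox-bounds, and
$W=U$. Its infimal convolution formula is \ref{i:epi}. Its formula for
$\dom\PP$ and its cases $\alpha\in\{0,1\}$ and $f_1=f_2$ are read off from
\ref{i:epi} and \eqref{e:def}.
\end{remark}

Without coercivity, \ref{i:prox} can fail at a boundary point of $W$, even for a
single function.

\begin{example}
Let $\phi=-\ln$ and $\lambda=1$. Let $f(1)=-1$, let $f(k)=\ln k-k+1/k$ for
integers $k\geq2$, and let $f=+\infty$ elsewhere. Then {\bfseries B3} holds with
$\lambda'=2$ and $y_0=1/4$, and $W=\ZO$. Since
$(f+\phi)^{**}(x)=-x+\iota_{\left[1,+\infty\right[}(x)$, we get
$\lprox\PP(1)=\left[1,+\infty\right[$, whereas $\lprox f(1)=\{1\}$.
\end{example}

\section{When does a proximal average exist?}\label{s:char}

In this section $X\subseteq\RR^n$ is nonempty, open and connected. The parameter
$\lambda$ is absorbed into the functions.

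\begin{definition}
A \emph{distance} on $X$ is a continuous function
$D\colon X\times X\to\left[0,+\infty\right[$ such that
$D(x,y)=0\Leftrightarrow x=y$. For a proper $f\colon X\to\RX$ and $y\in X$ put
\[
\env_Df(y):=\inf\big(f+D(\cdot,y)\big),\qquad
\prox_Df(y):=\argmin\big(f+D(\cdot,y)\big).
\]
A \emph{mean} on $X$ is a continuous mapping $M\colon X\times X\to X$ with
$M(x,x)=x$ for all $x$, other than the two coordinate projections.
\end{definition}

Given $D$, we call the functions $u_{y,y'}:=D(\cdot,y')-D(\cdot,y)$, where
$y,y'\in X$, its \emph{differences}. They satisfy
$u_{y,y'}+u_{y',y''}=u_{y,y''}$. If $x\neq x'$, then
$u_{x,x'}(x)>0>u_{x,x'}(x')$, and $u_{x,x'}=u_{y,x'}-u_{y,x}$ for every $y$.
Together with continuity, this shows that
\begin{equation}\label{e:sep}
\text{for each $y\in X$, the functions $u_{y,y'}$ with
$y'\in X\cap\mathbb Q^n$ separate the points of $X$.}
\end{equation}
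The following rigidity property is the heart of the argument.

\begin{proposition}\label{p:rigid}
Let $n\geq2$, let $D$ be a distance on $X$, and let $m\colon X\to X$ be
continuous. Suppose that $u(x)=u(x')$ implies $u(m(x))=u(m(x'))$, for every
difference $u$ and all $x,x'\in X$. Then there is one number $a\in\RR$ such that
$u\circ m-au$ is constant on $X$ for every difference $u$.
\end{proposition}
\begin{proof}
Fix a closed two-dimensional square $Q\subseteq X$, and measure lengths in $Q$
so that its side is $1$. For each difference $u$ there is a function $F_u$ on the
interval $u(Q)$ with $u\circ m=F_u\circ u$ on $Q$. It is continuous, since its
graph $(u,u\circ m)(Q)$ is compact.

\emph{Step 1: $u(Q)$ is a countable union of sets on each of which $F_u$ agrees
with an affine function.}
Let $u=u_{y,y'}$, and let $t$ be interior to $u(Q)$. Choose two points inside $Q$
at which $u<t$ and $u>t$, and apply Fact~\ref{f:top}\ref{i:level} to a thin
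rectangle joining them. We find that $Q_t:=Q\cap u^{-1}(t)$ contains a continuum
with more than one point. By \eqref{e:sep}, some $v=u_{y',y''}$ with rational
$y''$ is not constant on it, so $v(Q_t)$ contains a nondegenerate interval.
Apart from its endpoints, $u(Q)$ is therefore covered by the countably many sets
\[
A=\{t\in J'\mid J\subseteq v(Q_t)\},
\]
where $v$ is as above and $J,J'$ are nondegenerate compact intervals with
rational endpoints, $J'$ being shorter than $J$. It suffices to show that $F_u$
is affine on each infinite $A$.

The sum $w=u+v$ is a difference, and $(u,v)$ takes every value in $A\times J$ on
$Q$. Hence $F_w(t+s)=F_u(t)+F_v(s)$ on $A\times J$. Evaluating $F_w(t+h+s)$ in
two ways gives
\begin{equation}\label{e:pex}
F_v(s+h)-F_v(s)=F_u(t+h)-F_u(t)\quad
\text{if $t,t+h\in A$ and $s,s+h\in J$.}
\end{equation}
As $A$ is infinite and bounded, arbitrarily small $h>0$ occur here. For each of
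them, $F_v$ is affine on the grid $J\cap h\mathbb Z$. By continuity, $F_v$ is
affine on $J$. Since $J'$ is shorter than $J$, \eqref{e:pex} applies to any two
points of $A$, and shows that $F_u$ is affine on $A$.

\emph{Step 2: a covering by affine subspaces.}
For $y_0,\dots,y_N\in X$ put
\[
\Phi:=(u_{y_0,y_1},\dots,u_{y_0,y_N}),\qquad
\Psi:=(\Phi,\Phi\circ m)\colon Q\to\RR^{2N}.
\]
We claim that $\Psi(Q)$ is covered by a countable family $\mathcal L$, each
member of which is a line or a set
$L_{a,b}:=\{(\xi,a\xi+b)\mid\xi\in\RR^N\}$ with $a\in\RR$ and $b\in\RR^N$.

By Step~1, $Q$ is a countable union of nonempty sets $C$ on each of which every
$u_{y_i,y_j}\circ m$ is an affine function of $u_{y_i,y_j}$. Fix $C$. In the
vector space of real functions on $C$ modulo constants, let $e_j$ and $e_j'$ be
the classes of $D(\cdot,y_j)$ and $D(m(\cdot),y_j)$. There are numbers
$a_{ij}=a_{ji}$ with
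\[
e_j'-e_i'=a_{ij}(e_j-e_i).
\]
If all the $e_j$ are collinear, then the $2N$ components of $\Psi|_C$ are
multiples of one function modulo constants, so $\Psi(C)$ lies in a line.
Otherwise take noncollinear $e_i,e_j,e_k$. Summing around this triangle gives
$a_{ij}=a_{jk}=a_{ik}=:a$. Every other $e_l$ forms a nondegenerate triangle with
two of these three vertices, and the coefficients of that triangle are then also
$a$. Thus $e_l'-ae_l$ does not depend on $l$, and $\Psi(C)\subseteq L_{a,b}$ for
some $b$. This proves the claim.

Remove from $\mathcal L$ every line that is properly contained in another member.
Two distinct members now have at most one common point, so the set $Z$ of points
lying on more than one member is countable. By Fact~\ref{f:top}\ref{i:sier},
\begin{equation}\label{e:one}
\text{if $K\subseteq Q$ is a continuum and $\Psi(K)\cap Z=\varnothing$, then
$\Psi(K)$ lies in one member of $\mathcal L$.}
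\end{equation}

\emph{Step 3: the assertion holds on $Q$.}
Fix two differences $u,v$ and an integer $k\geq3$. By \eqref{e:sep} and
compactness, we can choose $y_0,\dots,y_N$ to include the points defining $u$
and $v$, and so that
\begin{equation}\label{e:fibre}
\Psi(x)\neq\Psi(x')\quad\text{whenever $x,x'\in Q$ are at least $1/k$ apart.}
\end{equation}
Cut $Q$ into $k$ vertical strips, and also into $k$ horizontal strips, of width
$1/k$. Let $S,S'$ be the long sides of one strip, and let $\rho$ be the Euclidean
distance function of $\Psi(S)$. By \eqref{e:fibre}, $\rho$ has a positive minimum
on $\Psi(S')$. Choose $r>0$ below this minimum and outside the countable set
$\rho(Z)$. By Fact~\ref{f:top}\ref{i:level}, the strip contains a continuum that
meets both short sides and on which $\rho\circ\Psi=r$. Its image under $\Psi$
misses $Z$.

Let $K_1,\dots,K_k$ be the continua so obtained in the vertical strips, in order,
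and $K_1',\dots,K_k'$ those in the horizontal strips. By
Fact~\ref{f:top}\ref{i:cross}, each $K_i$ meets each $K_j'$. Their union $K$ is
thus a continuum that meets all $k^2$ cells of the grid. By \eqref{e:one},
$\Psi(K)$ lies in one member $L$ of $\mathcal L$.

Suppose that $L$ is a line. Take $x_1\in K_1\cap K_1'$, $x_2\in K_1\cap K_k'$ and
$x_3\in K_k\cap K_1'$. Any two of these points lie in a continuum that is at least
$1/k$ away from the third, namely in $K_1$, $K_1'$ or $K_k\cup K_k'$. One of the
points $\Psi(x_i)$ lies between the other two on $L$, so it belongs to the image
of the continuum containing the other two. This contradicts \eqref{e:fibre}.

Hence $L=L_{a,b}$ for some $a$ and $b$. So $u\circ m-au$ and $v\circ m-av$ are
constant on $K$, and
\[
\big[u(m(x))-u(m(x'))\big]\big[v(z)-v(z')\big]
=\big[u(x)-u(x')\big]\big[v(m(z))-v(m(z'))\big]
\]
for all $x,x',z,z'\in K$. Letting $k\to\infty$ extends this identity to all points
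of $Q$. Fixing $v,z,z'$ with $v(z)\neq v(z')$, we obtain a number $a_Q$ such that
$u\circ m-a_Qu$ is constant on $Q$ for every difference $u$.

\emph{Step 4: the assertion holds on $X$.}
By \eqref{e:sep}, squares with two common points have the same $a_Q$. Each
$x\in X$ is the centre of an open ball $B$ such that any two points of $B$ lie,
together with $x$, in a square contained in $X$. So there is a single $a_B$ for
which all the functions $u\circ m-a_Bu$ are constant on $B$. Overlapping balls
have the same $a_B$, again by \eqref{e:sep}, and $X$ is connected.
\end{proof}

We can now prove the characterization. It concerns the inclusion
\begin{equation}\label{e:incl}
(\forall y\in X)\quad
M\big(\prox_Df_1(y)\times\prox_Df_2(y)\big)\subseteq\prox_Dh(y).
\end{equation}
For the arithmetic mean with weight $\alpha$, this is weaker than the second
identity in \eqref{e:wb}.

\begin{theorem}[distances with a proximal average]\label{t:char}
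Let $n\geq2$, let $D$ be a distance on $X$, and let $M$ be a mean on $X$. Then the
following are equivalent:
\begin{enumerate}
\item\label{i:two} For all proper $f_1,f_2$ whose domains have at most two
points, some proper $h$ satisfies \eqref{e:incl}.
\item\label{i:all} There is $\alpha\in\ZO$ such that, for all proper $f_1,f_2$
whose envelopes are finite at a common point, some proper $h$ satisfies both
\eqref{e:incl} and $\env_Dh=\alpha\env_Df_1+(1-\alpha)\env_Df_2$.
\item\label{i:breg} There are $\alpha\in\ZO$, a kernel $\phi$ satisfying
{\bfseries B1}, and a homeomorphism $\theta\colon X\to U$ such that, for all
$x,y\in X$,
\[
D(x,y)=D_\phi(\theta(x),\theta(y)),\qquad
\theta(M(x,y))=\alpha\theta(x)+(1-\alpha)\theta(y).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{i:breg}$\Rightarrow$\ref{i:all}: We may take $\theta$ to be the identity.
Let $h(x)+\phi(x)$ be the infimum of
$\alpha(f_1+\phi)(x_1)+(1-\alpha)(f_2+\phi)(x_2)$ over $M(x_1,x_2)=x$.
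Since $D(\cdot,y)-\phi$ is affine,
\[
h(x)+D(x,y)=\inf_{M(x_1,x_2)=x}
\Big(\alpha\big[f_1(x_1)+D(x_1,y)\big]+(1-\alpha)\big[f_2(x_2)+D(x_2,y)\big]\Big).
\]
Taking for $y$ a point where both envelopes are finite shows that $h$ is proper.
Minimizing over $x$ gives the envelope identity and \eqref{e:incl}.

\ref{i:all}$\Rightarrow$\ref{i:two}: Clear.

\ref{i:two}$\Rightarrow$\ref{i:breg}:
\emph{Step 1: linearizing $M$.}
Fix $z\in X$ and put $m=M(\cdot,z)$. Let $u=u_{y,y'}$, and suppose that
$u(x)\geq u(x')$. Take $f_1=\iota_{\{x,x'\}}-D(\cdot,y)$ and $f_2=\iota_{\{z\}}$.
Then $x\in\prox_Df_1(y)$ and $x'\in\prox_Df_1(y')$. So $m(x)\in\prox_Dh(y)$ and
$m(x')\in\prox_Dh(y')$ for some proper $h$. In particular $h$ is finite at both
points, and
\begin{align*}
h(m(x))+D(m(x),y)&\leq h(m(x'))+D(m(x'),y),\\
h(m(x'))+D(m(x'),y')&\leq h(m(x))+D(m(x),y').
\end{align*}
Adding gives $u(m(x))\geq u(m(x'))$. Hence Proposition~\ref{p:rigid} applies to
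$M(\cdot,z)$, and the resulting number $a(z)$ is nonnegative. In the same way,
$M(x,\cdot)$ yields a number $a'(x)\geq0$.

Fix $y_0\in X$ and define $\Theta\colon X\to\RR^X$ by
$\Theta(x)(y):=u_{y_0,y}(x)$, where $\RR^X$ has the product topology. This mapping
is continuous, and it is injective by \eqref{e:sep}. Since $M(z,z)=z$ and
$M(x,x)=x$,
\[
\Theta(M(x,z))-\Theta(z)=a(z)\big(\Theta(x)-\Theta(z)\big),\qquad
\Theta(M(x,z))-\Theta(x)=a'(x)\big(\Theta(z)-\Theta(x)\big).
\]
Subtracting gives $a(z)+a'(x)=1$ whenever $x\neq z$. So $a$ is a constant
$\alpha\in[0,1]$, and
\begin{equation}\label{e:lin}
\Theta(M(x,z))=\alpha\Theta(x)+(1-\alpha)\Theta(z).
\end{equation}
As $M$ is not a projection, $\alpha\in\ZO$.

\emph{Step 2: the affine hull of $\Theta(X)$ has dimension $n$.}
Let $z\in X$. Choose closed balls $B_1\subseteq B_2\subseteq X$ centred at $z$ with
$M(B_1\times B_1)\subseteq B_2$. By compactness there are a finite set
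$Y\subseteq X$ and $r>0$ such that
\[
\rho(x):=\max_{y\in Y}|\Theta(x)(y)-\Theta(z)(y)|>r
\quad\text{for all }x\in B_2\setminus\inte B_1 .
\]
The set $C:=\{x\in B_1\mid\rho(x)\leq r\}$ is a compact neighbourhood of $z$, and
$M(C\times C)\subseteq C$ by \eqref{e:lin}. Thus $\Theta(C)$ is compact and closed
under convex combinations with weight $\alpha$, so it is convex. Being
homeomorphic to $C\subseteq\RR^n$, it contains no $(n+1)$-dimensional simplex, by
invariance of domain. Its affine hull $A_z$ therefore has dimension at most $n$.
For the same reason, $\Theta$ cannot map a nonempty open set into an affine space
of dimension less than $n$. So $A_z$ has dimension $n$, and it is the affine hull
of the image of every nonempty open subset of $C$. Hence $z\mapsto A_z$ is locally
constant, and by connectedness it has a single value $A$.

\emph{Step 3: the coordinates.}
Let $\theta$ be $\Theta$ followed by an affine bijection $A\to\RR^n$. By invariance
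of domain, $\theta$ is a homeomorphism onto an open set $V$, and \eqref{e:lin}
gives the formula for $M$. To see that $V$ is convex, let $p,q\in V$ and
$T:=\{s\in[0,1]\mid sp+(1-s)q\in V\}$. This set is relatively open, contains $0$
and $1$, and is closed under convex combinations with weight $\alpha$. So it is
dense. Let $s\in\ZO$. Since two dense open subsets of an interval intersect, there
is $s_1\in T$ near $s$ with $(s-\alpha s_1)/(1-\alpha)\in T$. Thus $s\in T$.

\emph{Step 4: the kernel.}
Identify $X$ with $V$ through $\theta$. Evaluation at $y$ is affine on $A$, so
$\ell_y:=-u_{y_0,y}$ is an affine function. With $\phi:=D(\cdot,y_0)$ we have
$D(\cdot,y)=\phi-\ell_y$. Thus $\ell_y\leq\phi$ with equality exactly at $y$, and
$\phi$ is strictly convex on $V$. The slope $\nabla\ell_y$ is continuous in $y$,
because $D$ is continuous. Therefore, as $x\to y$,
\[
0\leq\phi(x)-\ell_y(x)\leq D(x,y)+D(y,x)
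=\scal{\nabla\ell_x-\nabla\ell_y}{x-y}=o(\|x-y\|).
\]
So $\phi$ is differentiable and $D=D_\phi$. Extending $\phi$ by $+\infty$ and
taking the lsc hull gives a kernel satisfying {\bfseries B1} with $U=V$.
\end{proof}

The kernels in Theorem~\ref{t:char}\ref{i:breg} are exactly those covered by
Theorem~\ref{t:average}. For ordinary convex combinations no change of
coordinates is needed.

\begin{corollary}\label{c:arith}
Let $n\geq2$, let $X$ be convex, and let $M(x,z)=\beta x+(1-\beta)z$ for one
$\beta\in\ZO$. A distance $D$ on $X$ satisfies the conditions of
Theorem~\ref{t:char} if and only if $D=D_\phi$ for a kernel $\phi$ satisfying
{\bfseries B1} with $U=X$.
\end{corollary}
\begin{proof}
Sufficiency is clear. Conversely, we have
$\theta(\beta x+(1-\beta)z)=\alpha\theta(x)+(1-\alpha)\theta(z)$. Mollifications
of $\theta$ satisfy the same identity where they are defined. Applying
$\partial_{x_i}\partial_{z_j}$ shows that they are affine. So $\theta$ is affine,
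and $D=D_{\phi\circ\theta}$.
\end{proof}

The assumption $n\geq2$ cannot be dropped.

\begin{example}
On $\RR$, let $D(x,y)=(x-y)^4$ and $M(x,z)=(x+z)/2$. If $x<x'$, then
$D(x',\cdot)-D(x,\cdot)$ is strictly decreasing, so proximal mappings are monotone.
Let $f_1,f_2$ have finite domains. Then $T:=(\prox_Df_1+\prox_Df_2)/2$ is monotone,
with finite range $x_1<\dots<x_k$. For $j<k$ put $t_j:=\sup T^{-1}(x_j)$. Let $h$
have domain $\{x_1,\dots,x_k\}$ and satisfy
$h(x_{j+1})+D(x_{j+1},t_j)=h(x_j)+D(x_j,t_j)$. With $t_0=-\infty$ and
$t_k=+\infty$, we have $x_j\in\prox_Dh(y)$ whenever $t_{j-1}\leq y\leq t_j$. So
Theorem~\ref{t:char}\ref{i:two} holds. However, the functions $D(x,\cdot)$ span a
space of dimension $5$, while \ref{i:breg} would allow at most $3$.
\end{example}

\section{When is convexity preserved?}\label{s:convex}

Now let $n\geq1$, and fix $\lambda>0$ and $\alpha\in\ZO$. Write $\alpha_1=\alpha$,
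$\alpha_2=1-\alpha$ and $\bar x=\alpha_1x_1+\alpha_2x_2$, and likewise for other
letters. On $U\times U$ let
$S_\phi(x,y):=\scal{\nabla\phi(x)-\nabla\phi(y)}{x-y}$. By a \emph{segment
function} we mean a linear function plus the indicator function of a compact
segment, possibly a point, in $U$.

\begin{theorem}[sharp convexity of the average]\label{t:convex}
Assume {\bfseries B1}, and let $\kappa\geq1$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:D} $D_\phi(\bar x,\bar y)\leq\kappa\sum_i\alpha_iD_\phi(x_i,y_i)$
for all $x_1,x_2,y_1,y_2\in U$.
\item\label{i:S} $S_\phi(\bar x,\bar y)\leq\kappa\sum_i\alpha_iS_\phi(x_i,y_i)$
for all $x_1,x_2,y_1,y_2\in U$.
\item\label{i:P} $\lambda\PP_\lambda^\phi(f_1,f_2,\alpha)+(1-1/\kappa)\phi$ is convex
on $\dom\phi$ for all $f_1,f_2\in\GF$ satisfying {\bfseries B2--B3}.
\item\label{i:h} For all segment functions $f_1,f_2$ there is
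$h\colon\RR^n\to\RX$ such that $\lambda h+(1-1/\kappa)\phi$ is proper and convex on
$U$, and $\sum_i\alpha_i\lprox f_i\subseteq\lprox h$ on $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $\dom\phi\times\dom\phi$ put
$J(x_1,x_2):=\sum_i\alpha_i\phi(x_i)-\phi(\bar x)/\kappa$.

\ref{i:D}$\Leftrightarrow$\ref{i:S}: The first condition is the gradient inequality
for $J$, and the second is the monotonicity of $\nabla J$. Each says that $J$ is
convex on $U\times U$.

\ref{i:D}$\Rightarrow$\ref{i:P}: The function $\phi$ is continuous along segments in
its domain \cite[Corollary~7.5.1]{rock}. Contracting towards a point of $U\times U$
and passing to the limit shows that $J$ is convex on $\dom\phi\times\dom\phi$. We
have $g_i\in\GF$ and $p_0\in\inte\dom g_1^*\cap\inte\dom g_2^*$, so
\cite[Theorem~16.4]{rock} gives $G^*(x)=\inf_{\bar x=x}\sum_i\alpha_ig_i(x_i)$.
For $x\in\dom\phi$ it follows that
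\[
\lambda\PP(x)+(1-1/\kappa)\phi(x)=
\inf\Big\{\lambda\sum_i\alpha_if_i(x_i)+J(x_1,x_2)\ \Big|\
x_i\in\dom\phi,\ \bar x=x\Big\},
\]
which is convex in $x$.

\ref{i:P}$\Rightarrow$\ref{i:h}: Segment functions are bounded below, so $h=\PP$
works by Theorem~\ref{t:average}\ref{i:prox}\&\ref{i:W}.

\ref{i:h}$\Rightarrow$\ref{i:S}: Fix an open ball in $U^*$, with centre $q$ and
radius $r$. We claim that, for $x_i,y_i\in U$ and $\|w\|<r$,
\begin{equation}\label{e:test}
S_\phi(x_i,y_i)\leq\scal{w}{x_i-y_i}\ \ (i=1,2)\quad\Longrightarrow\quad
S_\phi(\bar x,\bar y)\leq\kappa\scal{w}{\bar x-\bar y}.
\end{equation}
Take $\lambda f_i=\scal{q-\nabla\phi(y_i)}{\cdot}+\iota_{[x_i,y_i]}$. Then $y_i$
minimizes $g_i-\scal{q}{\cdot}$. Also $x_i$ minimizes $g_i-\scal{q+w}{\cdot}$,
because the derivative of this function at $x_i$ in the direction $y_i-x_i$ is
$\scal{w}{x_i-y_i}-S_\phi(x_i,y_i)\geq0$. Let $h$ be as in \ref{i:h}, and put
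$k:=\lambda h+(1-1/\kappa)\phi$ on $U$. By \eqref{e:conj}, $\bar y$ minimizes
$k+\phi/\kappa-\scal{q}{\cdot}$ and $\bar x$ minimizes
$k+\phi/\kappa-\scal{q+w}{\cdot}$. Hence
$q-\nabla\phi(\bar y)/\kappa\in\partial k(\bar y)$ and
$q+w-\nabla\phi(\bar x)/\kappa\in\partial k(\bar x)$. Monotonicity of $\partial k$
proves \eqref{e:test}.

Now let $x_i,y_i\in U$ be arbitrary. For $s\in[0,1]$ put $d_i=x_i-y_i$,
$z_i(s)=y_i+sd_i$, and
\[
\sigma_i(s):=\scal{\nabla\phi(z_i(s))}{d_i},\qquad
\sigma(s):=\scal{\nabla\phi(\bar z(s))}{\bar d}.
\]
Inequality \ref{i:S} says that $\tau:=\kappa\sum_i\alpha_i\sigma_i-\sigma$ satisfies
$\tau(0)\leq\tau(1)$. By continuity, it suffices to prove this for a dense set of
quadruples.

\emph{Case $n\geq2$.} We may assume that $d_1,d_2$ are linearly independent. For
$s<s'$, let $w\in\operatorname{span}\{d_1,d_2\}$ solve
$\scal{w}{d_i}=\sigma_i(s')-\sigma_i(s)$, $i=1,2$. By uniform continuity,
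$\|w\|<r$ whenever $s'-s$ is small. Then \eqref{e:test}, applied to the pairs
$(z_i(s'),z_i(s))$, gives $\tau(s)\leq\tau(s')$. So $\tau$ is nondecreasing.

\emph{Case $n=1$.} Here \eqref{e:test} shows that, for points $a_i\leq b_i$ in $U$,
\begin{equation}\label{e:max}
\phi'(\bar b)-\phi'(\bar a)\leq\kappa\max_i\big(\phi'(b_i)-\phi'(a_i)\big)
\end{equation}
whenever the maximum is less than $r$. The increasing function $\phi'$ is
differentiable almost everywhere. Given $z_0\in U$, choose a point $a_1$ of
differentiability so close to $z_0$ that every $z$ near $z_0$ has the form $\bar a$
with $a_2\in U$. Taking $b_1=a_1+s$ and $b_2=a_2$ in \eqref{e:max} gives
$\phi'(z+\alpha_1s)-\phi'(z)\leq\kappa(\phi''(a_1)+1)s$ for all small $s>0$,
uniformly in $z$. So $\phi'$ is locally Lipschitz, and $\tau$ is Lipschitz.

Suppose next that $\phi''$ exists at $a_1$, $a_2$ and $\bar a$. Let
$c_i>\phi''(a_i)$. Taking $b_i=a_i+s/c_i$ in \eqref{e:max} and letting
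$s\downarrow0$ gives $\phi''(\bar a)\sum_i\alpha_i/c_i\leq\kappa$. By the
Cauchy--Schwarz inequality,
\[
\phi''(\bar a)\,\bar d^{\,2}
\leq\phi''(\bar a)\Big(\sum_i\frac{\alpha_i}{c_i}\Big)\sum_i\alpha_ic_id_i^2
\leq\kappa\sum_i\alpha_ic_id_i^2 .
\]
We may assume that $d_1$, $d_2$ and $\bar d$ are nonzero, so this applies to
$a_i=z_i(s)$ for almost every $s$. Letting $c_i\downarrow\phi''(a_i)$ yields
$\tau'\geq0$ almost everywhere.
\end{proof}

The case $\kappa=1$ answers the question in \cite[Section~4]{wb}: the sufficient
condition found there is also necessary.

\begin{corollary}
Assume {\bfseries B1}. The function $\PP_\lambda^\phi(f_1,f_2,\alpha)$ is convex for
all $f_1,f_2\in\GF$ satisfying {\bfseries B2--B3} if and only if $D_\phi$ is convex
on $U\times U$, and also if and only if $S_\phi$ is convex. When $U=\RR^n$, this
happens exactly when $\phi$ is a quadratic polynomial.
\end{corollary}
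\begin{proof}
A continuous function that satisfies the convexity inequality for one weight is
convex. So the first claim is Theorem~\ref{t:convex} with $\kappa=1$. Suppose that
$D_\phi$ is convex on $\RR^n\times\RR^n$. Since it vanishes on the diagonal, it is
constant along translates of the diagonal \cite[Theorem~8.6]{rock}.
Differentiating $D_\phi(x+z,z)=D_\phi(x,0)$ in $x$ gives
$\nabla\phi(x+z)-\nabla\phi(z)=\nabla\phi(x)-\nabla\phi(0)$, so the continuous
mapping $\nabla\phi$ is affine. The converse is clear.
\end{proof}

\begin{remark}
For smooth kernels, the convexity of $J$ with $\kappa=1$ and the convexity of
$D_\phi$ are studied through the inverse Hessian in \cite{br,bb}.
\end{remark}

\begin{example}
For the Burg entropy $\phi=-\ln$, the function $J$ is convex exactly when
$\bar d^{\,2}/\bar z^2\leq\kappa\sum_i\alpha_id_i^2/z_i^2$ for all $z_i>0$ and
$d_i\in\RR$. The least such $\kappa$ is
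$\sup\sum_i\alpha_iz_i^2/\bar z^2=1/\min\{\alpha,1-\alpha\}$. So for convex
$f_1,f_2$ the function $\lambda\PP+\max\{\alpha,1-\alpha\}\phi$ is convex, and no
smaller coefficient works for all pairs.
\end{example}

\section{Right Bregman and anisotropic proximal mappings}\label{s:other}

Right proximal mappings become left ones under the usual change of kernel from
$\phi$ to $\phi^*$; see, e.g., \cite[Section~3.4]{tw}. Since $\phi^*$ is
$1$-coercive only when $\dom\phi=\RR^n$, the theorem of \cite{wb} does not reach
the right Kullback--Leibler proximal mapping in this way.
Theorem~\ref{t:average} does.

\begin{corollary}
Let $\phi$ be Legendre and $1$-coercive, and let $\alpha\in\ZO$. Then the following
hold:
\begin{enumerate}
\item\label{i:r1} Let $f_1,f_2$ be proper and lsc, with $\renv{\lambda'}f_i$ finite
on $U$ for some $\lambda'>\lambda$. There is a proper lsc $h\colon U\to\RX$ such
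that, on $U$,
\[
\renv{\lambda}h=\sum_i\alpha_i\,\renv{\lambda}f_i,\qquad
\nabla\phi\circ\rprox h=\sum_i\alpha_i\conv\big(\nabla\phi\circ\rprox f_i\big).
\]
\item\label{i:r2} If $n\geq2$, the distance $D(x,y)=D_\phi(y,x)$ on $U$ and the
arithmetic mean with weight $\alpha$ satisfy the conditions of
Theorem~\ref{t:char} if and only if $\phi$ is quadratic.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{i:r1}: Here $\nabla\phi\colon U\to\RR^n$ is a homeomorphism with inverse
$\nabla\phi^*$ \cite[Theorem~26.5]{rock}, and
$D_\phi(y,x)=D_{\phi^*}(\nabla\phi(x),\nabla\phi(y))$. Apply
Theorem~\ref{t:average} to the kernel $\phi^*$ and the functions
$f_i\circ\nabla\phi^*$, for which $W=\RR^n$, and put $h=\PP\circ\nabla\phi$.

\ref{i:r2}: Under those conditions, Corollary~\ref{c:arith} makes every difference
$u_{y,y'}=\phi(y')-\phi(y)-\scal{\nabla\phi(\cdot)}{y'-y}$ affine. So $\nabla\phi$
is affine. Conversely, $D=D_\phi$ when $\phi$ is quadratic.
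\end{proof}

The anisotropic proximal mappings of Combettes and Reyes \cite{cr} correspond to
$D(x,y)=\psi(y-x)$. Averages of the associated envelopes, and the exponential
kernel, are studied by Laude and Patrinos \cite{lp}. Theorem~\ref{t:char} yields
the complete list of real-valued kernels whose proximal mappings can be averaged.

\begin{theorem}[anisotropic kernels with a proximal average]
Let $n\geq2$, and let $\psi\colon\RR^n\to\left[0,+\infty\right[$ be continuous and
vanish exactly at $0$. The distance $D(x,y)=\psi(y-x)$ satisfies the conditions of
Theorem~\ref{t:char} for some mean if and only if, in suitable linear coordinates,
\[
\psi(x)=\sum_{i=1}^n\frac{e^{c_ix_i}-1-c_ix_i}{c_i^2}
\]
with $c_i\in\RR$, where a term with $c_i=0$ stands for $x_i^2/2$.
\end{theorem}
\begin{proof}
For such $\psi$, Theorem~\ref{t:char}\ref{i:breg} holds with a separable kernel and
the mean defined by $\theta$. Take $\theta_i(x)=e^{-c_ix_i}$ and
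$\phi_i=-c_i^{-2}\ln$ if $c_i\neq0$, and $\theta_i(x)=x_i$ and $\phi_i(s)=s^2/2$
otherwise.

Conversely, assume Theorem~\ref{t:char}\ref{i:breg}. All the functions
$\psi(\cdot-x)-\psi$ then lie in the space $E$ spanned by $1$ and the $n$ components
of $\nabla\phi\circ\theta$. So the translates of $\psi$ span a finite-dimensional
space. Mollification maps this space into itself and tends to the identity on it,
so it is eventually onto. Hence $\psi$ is $C^\infty$. Differentiating in $x$ shows
that all its derivatives of positive order lie in $E$.

We have $\nabla\psi(0)=0$. If a directional derivative $\partial_v\psi$ is constant,
it is therefore zero, so $\psi(v)=0$ and $v=0$. Thus
$1,\partial_1\psi,\dots,\partial_n\psi$ are linearly independent and form a basis of
$E$. With $H=\nabla^2\psi(0)$, there are consequently matrices $C_v$ such that
\begin{equation}\label{e:pde}
(\forall v\in\RR^n)\quad\partial_v\nabla\psi=C_v\nabla\psi+Hv .
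\end{equation}
If $Hv=0$, then $s\mapsto\nabla\psi(sv)$ solves a homogeneous linear differential
equation with zero initial value, so again $\psi(v)=0$ and $v=0$. Hence $H$ is
positive definite, and after a linear change of coordinates it is the identity.

Differentiating \eqref{e:pde} gives
$\partial_w\partial_v\nabla\psi=C_vC_w\nabla\psi+C_vw$. At $0$, this shows that
$C_v$ is symmetric and that $C_vw=C_wv$. By linear independence it also shows that
$C_vC_w=C_wC_v$. So all the $C_v$ are diagonal in one orthonormal basis $(b_i)$.
For $i\neq j$, the vector $C_{b_i}b_j=C_{b_j}b_i$ is a multiple of both $b_j$ and
$b_i$, hence zero. In this basis \eqref{e:pde} reads $\partial_i\partial_j\psi=0$
for $i\neq j$, and $\partial_i^2\psi=c_i\partial_i\psi+1$. Solving with
$\psi(0)=0$ and $\nabla\psi(0)=0$ gives the formula.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{aczel} J.~Acz\'el, \emph{Lectures on Functional Equations and Their
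Applications}, Academic Press, 1966.
\bibitem{bgw} A.~Banerjee, X.~Guo and H.~Wang, On the optimality of conditional
expectation as a Bregman predictor, \emph{IEEE Trans. Inform. Theory} 51 (2005),
2664--2669.
\bibitem{bb} H.~H. Bauschke and J.~M. Borwein, Joint and separate convexity of the
Bregman distance, in \emph{Inherently Parallel Algorithms in Feasibility and
Optimization and Their Applications}, Elsevier, 2001, 23--36.
\bibitem{bglw} H.~H. Bauschke, R.~Goebel, Y.~Lucet and X.~Wang, The proximal average:
basic theory, \emph{SIAM J. Optim.} 19 (2008), 766--785.
\bibitem{bmr} H.~H. Bauschke, E.~Matou\v{s}kov\'a and S.~Reich, Projection and proximal
point methods: convergence results and counterexamples, \emph{Nonlinear Anal.} 56
(2004), 715--738.
\bibitem{bhu} J.~Benoist and J.-B. Hiriart-Urruty, What is the subdifferential of the
closed convex hull of a function?, \emph{SIAM J. Math. Anal.} 27 (1996), 1661--1679.
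\bibitem{browder} F.~E. Browder, On continuity of fixed points under deformations of
continuous mappings, \emph{Summa Brasil. Math.} 4 (1960), 183--191.
\bibitem{bui} M.~N. B\`ui and P.~L. Combettes, Integral resolvent and proximal
mixtures, \emph{J. Optim. Theory Appl.} 203 (2024), 2328--2353.
\bibitem{br} J.~Burbea and C.~R. Rao, On the convexity of some divergence measures
based on entropy functions, \emph{IEEE Trans. Inform. Theory} 28 (1982), 489--495.
\bibitem{cwp} J.~Chen, X.~Wang and C.~Planiden, A proximal average for prox-bounded
functions, \emph{SIAM J. Optim.} 30 (2020), 1366--1390.
\bibitem{chodrow} P.~S. Chodrow, Equivalence of informations characterizes Bregman
divergences, arXiv:2501.02104.
\bibitem{cr} P.~L. Combettes and N.~N. Reyes, Moreau's decomposition in Banach spaces,
\emph{Math. Program.} 139 (2013), 103--114.
\bibitem{engelking} R.~Engelking, \emph{General Topology}, Heldermann, 1989.
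\bibitem{fkm} A.~Figalli, Y.-H. Kim and R.~J. McCann, When is multidimensional
screening a convex program?, \emph{J. Econom. Theory} 146 (2011), 454--478.
\bibitem{heskes} T.~Heskes, Bias-variance decompositions: the exclusive privilege of
Bregman divergences, \emph{J. Mach. Learn. Res.} 26 (2025), no.~279, 1--30.
\bibitem{lp} E.~Laude and P.~Patrinos, Anisotropic proximal gradient,
arXiv:2210.15531.
\bibitem{maehara} R.~Maehara, The Jordan curve theorem via the Brouwer fixed point
theorem, \emph{Amer. Math. Monthly} 91 (1984), 641--643.
\bibitem{moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.
\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.
\bibitem{rw} R.~T. Rockafellar and R.~J-B Wets, \emph{Variational Analysis}, Springer,
1998.
\bibitem{sdr} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski, \emph{Lectures on
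Stochastic Programming}, SIAM, 2009.
\bibitem{tw} A.~Themelis and Z.~Wang, On the natural domain of Bregman operators,
arXiv:2506.00465.
\bibitem{wb} X.~Wang and H.~H. Bauschke, The Bregman proximal average,
\emph{SIAM J. Optim.} 32 (2022), 1379--1401; arXiv:2108.11440.
\bibitem{wt} Z.~Wang and A.~Themelis, Bregman level proximal subdifferentials and new
characterizations of Bregman proximal operators, arXiv:2506.07333.
\end{thebibliography}

\end{document}
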